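\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cl}{\mathscr{A}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf A Necessary and Sufficient Condition for Actuator Dynamics Compensation in Single-Input Abstract Linear Systems}
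\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cascade of a plant and an actuator on Hilbert spaces, with scalar control and scalar interconnection. The plant has an admissible control operator and is stabilizable by square integrable inputs. The actuator is exponentially stable and has an admissible observation operator. Both generators may be unbounded, and no gap, basis or spectral separation hypothesis is made. We prove that some linear feedback, however unbounded, makes the cascade exponentially stable in the product space if and only if, for small $\gamma>0$, the actuator states that produce unit output at the plant eigenvalues in $\re s>-\gamma$ exist and form a Bessel sequence. A stabilizing feedback is then constructed from a Sylvester equation. For a self-adjoint collocated actuator with transfer function of order $s^{-\beta}$, $0<\beta<1$, the condition says that only $O(R^{1-\beta})$ of these eigenvalues have modulus at most $R$. Thus a boundary controlled Schr\"odinger equation or Euler--Bernoulli beam on an interval can be exponentially stabilized through a collocated heat equation, though not by an admissible feedback, whereas a string cannot. For well-posed actuators we also identify, up to an arbitrarily small loss in the decay rate, the largest space of initial states that square integrable controls can stabilize exponentially.
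\end{abstract}

\section{Introduction}

A controller rarely acts on a plant directly. Its signal first passes through an actuator with dynamics of its own, and one wants to know when these dynamics can be compensated. For finite-dimensional plants, compensators are known for input delays \cite{Artstein,KS}, diffusion \cite{KrsticHeat} and wave propagation \cite{KrsticWave}. All these problems have the form
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot x_1(t)=A_1x_1(t)+B_1y(t),\\[1mm]
\dot x_2(t)=A_2x_2(t)+B_2u(t),\qquad y(t)=C_2x_2(t),
\end{array}\right.
\end{equation}
where $x_1\in X_1$ is the state of the plant, $x_2\in X_2$ is the state of the actuator and $u$ is the control. In this paper $u$ and $y$ are scalar.

Feng, Wu and Guo \cite{FWG} unified such designs by solving the Sylvester equation $A_1S-SA_2=B_1C_2$ and feeding back $x_1+Sx_2$. They proved that a compensator exists for an approximately controllable cascade with a finite-dimensional plant. Their theorems require $A_1$ or $A_2$ to be bounded, and they ask what happens when neither is \cite[Remark 5.1]{FWG}. Natarajan \cite{Nat} gave a necessary and sufficient condition for finite-dimensional plants. In the scalar case it says that the plant is stabilizable and the transfer function $g$ of the actuator vanishes at no unstable eigenvalue of $A_1$. Particular cascades of two partial differential equations (PDEs) were stabilized in \cite{LPT1,LPT2}. Davron, Lissy and Marx \cite{DLM} solved the Sylvester equation for skew-adjoint plants and obtained strong stability. They conjectured that no feedback stabilizes their heat--wave cascade exponentially in its energy space.

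The difficult case is a plant with infinitely many unstable or neutral modes behind an actuator that attenuates high frequencies. Then $g$ tends to zero along the spectrum of the plant, and no admissible feedback gives exponential stability (Remark \ref{rem:adm}). This does not settle the matter, because stronger feedback can act where admissible feedback cannot. Higher order boundary feedback stabilizes a cable with a tip mass after a change of state space \cite{MRC}, and some systems with a Riesz basis of eigenvectors can be stabilized in spaces where they are not exactly controllable \cite{HL}. We therefore place no restriction on the feedback, except that the closed loop be a $C_0$-semigroup on $X_1\times X_2$.

Suppose that $B_1$ and $C_2$ are admissible, the plant alone is stabilizable by $L^2$ inputs, and the actuator is exponentially stable. Our main result, Theorem \ref{th:main}, states that an exponentially stable closed loop exists if and only if, for all small $\gamma>0$, the vectors
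\begin{equation}\label{vintro}
v(\lambda)=\frac{(\lambda-A_2)^{-1}B_2}{g(\lambda)},\qquad \lambda\in\sigma(A_1),\quad \re\lambda>-\gamma,
\end{equation}
are defined and form a Bessel sequence in $X_2$. Here $e^{\lambda t}v(\lambda)$ is the motion of the actuator that delivers the output $e^{\lambda t}$. The plant enters the condition only through the location of its eigenvalues. Whenever the condition holds, a feedback of the triangular form proposed in \cite{FWG} works, provided that it is applied to a suitable spectral part of the plant and its gain is allowed to be unbounded.

For self-adjoint collocated actuators with $g(r)\asymp r^{-\beta}$, $0<\beta<1$, the condition becomes a count: the plant may have only $O(R^{1-\beta})$ such eigenvalues of modulus at most $R$ (Theorem \ref{th:count}). For the collocated heat equation $\beta=1/2$. This puts the beam and the one-dimensional Schr\"odinger equation exactly at the threshold, and the string beyond it. If the actuator is well-posed and cancels none of these eigenvalues, exponential stabilization by $L^2$ controls is always possible on a dense subspace, whether or not the Bessel condition holds. Theorem \ref{th:space} determines that subspace up to an arbitrarily small loss in the rate.

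Several ingredients have precedents. The discreteness of the unstable spectrum of a stabilizable system with finitely many inputs goes back to \cite{RZ,JZ}. Jacob and Zwart \cite{JZ} split such a system into stable and unstable parts under an additional hypothesis, which we do not need. That spectral subspaces of a generator tend to form Riesz families is the theme of \cite{Zwart}. Pole assignment by infinite products and Cauchy matrices appears in \cite{Sun,Reb,GHMXZ}, and the vectors \eqref{vintro} solve the regulator equations of \cite{Francis}. The main new step is Lemma \ref{lem:iso}: one upper bound in the state space of the actuator makes a Cauchy matrix weighted by $g$ both bounded and boundedly invertible, even if $g$ tends to zero.

We proceed as follows. Section \ref{s2} explains the design for matrices. Section \ref{s3} sets up the framework and describes the spectrum of a stabilizable plant. Section \ref{s4} treats the Sylvester equation, and Section \ref{s5} contains the main theorems. Sections \ref{s6} and \ref{s7} apply them to ordinary differential equation (ODE) and heat actuators. Section \ref{s8} concludes, and a lemma on holomorphic functions is placed in the Appendix.

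All spaces are complex Hilbert spaces and $\X=X_1\times X_2$. We write $\C_a=\{s:\re s>a\}$, $H^2(\C_a)$ for its Hardy space, and $\omega_0(A)$ for the growth bound of $e^{At}$. The letters $M$ and $c$ denote positive constants that may change from line to line, and $\asymp$ means comparability up to such constants.

\section{Finite-dimensional dynamics}\label{s2}

This section only motivates the construction. Let $X_1$ and $X_2$ be finite-dimensional, $A_2$ Hurwitz, $(A_1,B_1)$ controllable and $\sigma(A_1)\subset\overline{\C_0}$. Put $g(s)=C_2(s-A_2)^{-1}B_2$. If $A_1S-SA_2=B_1C_2$, then $p=x_1+Sx_2$ satisfies
\[
\dot p=A_1p+g(A_1)B_1u .
\]
System \eqref{sys} has two evident kinds of decaying solutions. The first are the free motions in the subspace $p=0$. The second are
\begin{equation}\label{modes}
e^{\mu t}\big((\mu-A_1)^{-1}B_1,\ v(\mu)\big),\qquad u(t)=e^{\mu t}/g(\mu),
\end{equation}
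where $\re\mu<0$, $\mu\notin\sigma(A_2)$ and $g(\mu)\neq0$. The $p$-component of \eqref{modes} at $t=0$ is
\begin{equation}\label{pcomp}
g(\mu)^{-1}g(A_1)(\mu-A_1)^{-1}B_1 .
\end{equation}
For $\dim X_1$ distinct values of $\mu$, these vectors form a basis of $X_1$ exactly when $g(A_1)$ is invertible. The two kinds of solutions then fill complementary subspaces of $\X$, and together they are the solutions of a stable closed loop $u=Kp$.

In infinite dimensions the vectors \eqref{pcomp} must form a Riesz basis. The inputs $1/g(\mu)$ may be unbounded, since $u$ is not part of the state, but the states $v(\mu)$ have to be controlled. We shall see that this is the only obstruction.

\section{Preliminaries on abstract systems}\label{s3}

We follow \cite{TW} for admissibility. The extension of a generator $A$ to a map from $X$ into $[D(A^*)]'$ is again written $A$. Let $a>\omega_0(A)$ and let $B$, $C$ be admissible. Then $(s-A)^{-1}$, $(s-A)^{-1}B$ and $C(s-A)^{-1}$ are bounded on $\overline{\C_a}$, and $x\mapsto C(\cdot-A)^{-1}x$ is bounded from $X$ into $H^2(\C_a)$ \cite[Chapter 4]{TW}. We also use the Gearhart--Pr\"uss theorem \cite{Pruss}: if the resolvent of $A$ exists and is bounded on a half-plane $\C_b$, then $\omega_0(A)\le b$.

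The following assumption is in force from now on.

\begin{assumption}\label{ass}
There is $\omega>0$ with the following properties.

(i). $A_1$ generates a $C_0$-semigroup on $X_1$ and $B_1\in[D(A_1^*)]'$ is admissible. For every $x\in X_1$ there is an input $y$ such that $e^{\omega t}y(t)$ and $e^{\omega t}x_1(t)$ are square integrable on $(0,\infty)$, where $\dot x_1=A_1x_1+B_1y$ and $x_1(0)=x$.

(ii). $A_2$ generates a $C_0$-semigroup on $X_2$ with $\omega_0(A_2)<-\omega$, $B_2\in[D(A_2^*)]'$, and $C_2\in\mathcal L(D(A_2),\C)$ is admissible.
\end{assumption}

Part (i) holds for small $\omega$ whenever the plant is optimizable \cite{WR}, in particular when it is stabilizable in the sense of \cite{WC}. In (ii), $B_2$ need not be admissible.

Let $h(s)=(s-A_2)^{-1}B_2$. If $A_2x_2+B_2u\in X_2$, then $x_2-h(0)u\in D(A_2)$, and the output in \eqref{sys} is understood as
\begin{equation}\label{out}
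y=C_2[x_2-h(0)u]+g_0u=C_2A_2^{-1}(A_2x_2+B_2u)+g_0u .
\end{equation}
The static gain $g_0\in\C$ is part of the data. This formula covers regular systems with or without feedthrough. The transfer function is $g(s)=g_0+C_2[h(s)-h(0)]$, so that $x_2=h(s)u$ gives $y=g(s)u$. For $s,\lambda\in\overline{\C_{-\omega}}$, the resolvent identity yields
\begin{equation}\label{resid}
h(s)-h(\lambda)=(\lambda-s)(s-A_2)^{-1}h(\lambda),\qquad
g(s)-g(\lambda)=(\lambda-s)C_2(s-A_2)^{-1}h(\lambda).
\end{equation}

\begin{definition}\label{def:cl}
A \emph{closed loop} of \eqref{sys} is the generator $\cl$ of a $C_0$-semigroup on $\X$ such that, for every $(x_1,x_2)\in D(\cl)$, there is $u\in\C$ with
\begin{equation}\label{rel}
\cl(x_1,x_2)=(A_1x_1+B_1y,\ A_2x_2+B_2u),
\end{equation}
where $y$ is given by \eqref{out}.
\end{definition}

Nothing is assumed about the way $u$ depends on the state. The choice $u=0$ gives the free generator $\A$, whose domain consists of all $(x_1,x_2)\in X_1\times D(A_2)$ with $A_1x_1+B_1C_2x_2\in X_1$; see \cite[Lemma 3.2]{FWG}.

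\begin{definition}\label{def:B}
For $0<\gamma<\omega$, let $\Lambda_\gamma=\sigma(A_1)\cap\C_{-\gamma}$. \emph{Condition $({\rm B}_\gamma)$} holds if $g$ has no zero in $\Lambda_\gamma$ and the vectors $v(\lambda)=h(\lambda)/g(\lambda)$ form a Bessel sequence, that is,
\begin{equation}\label{bessel}
\sum_{\lambda\in\Lambda_\gamma}|\langle v(\lambda),z\rangle|^2\le M\|z\|^2,\qquad\forall\,z\in X_2 .
\end{equation}
\end{definition}

By duality, \eqref{bessel} is equivalent to $\|\sum c_\lambda v(\lambda)\|^2\le M\sum|c_\lambda|^2$ for finite sums. The condition becomes weaker as $\gamma$ decreases.

We say that a sequence $(s_n)$ in $\C$ has \emph{bounded density} if
\[
\sup_n|\re s_n|<\infty\quad\mbox{and}\quad \sup_{k\in\mathbb Z}\#\{n:k\le\im s_n<k+1\}<\infty .
\]
The constants in the next two lemmas depend on the sequence only through these two bounds and $\varepsilon$.

\begin{lemma}\label{lem:sample}
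Let $(s_n)$ have bounded density, let $H$ be a Hilbert space and let $\varepsilon>0$.

(i). If $\re s_n\ge b+\varepsilon$ for all $n$, then $\sum\|f(s_n)\|^2\le M\|f\|^2$ for all $f\in H^2(\C_b;H)$.

(ii). If $\re s_n\ge\varepsilon$ for all $n$, then $\int_0^\infty\|\sum e^{-s_nt}z_n\|^2dt\le M\sum\|z_n\|^2$ for finite sums with $z_n\in H$.
\end{lemma}

\begin{proof}
The number $\|f(s_n)\|^2$ is at most the mean of $\|f\|^2$ over the disc of radius $\varepsilon/2$ about $s_n$. These discs have bounded overlap and lie in a vertical strip of finite width inside $\C_b$. This proves (i). Part (ii) is the dual of (i) for the points $\bar s_n$, by the Paley--Wiener theorem.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $A$ generate a $C_0$-semigroup on $X$, let $B\in[D(A^*)]'$ be admissible and let $(s_n)$ have bounded density. If $z_n,e_n\in X$ and $u_n\in\C$ satisfy $(s_n-A)z_n=e_n+Bu_n$, then, for finite sums,
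\[
\Big\|\sum z_n\Big\|^2\le M\sum\big(\|z_n\|^2+\|e_n\|^2+|u_n|^2\big).
\]
\end{lemma}

\begin{proof}
Set $z(t)=\sum e^{s_nt}z_n$, and define $e(t)$ and $u(t)$ in the same way. Then $\dot z=Az+e+Bu$. By admissibility,
\[
\|z(0)\|^2\le M\big(\|z(t)\|^2+\|e\|^2_{L^2(-1,0)}+\|u\|^2_{L^2(-1,0)}\big),\qquad -1\le t\le0 .
\]
Integrate over $t\in(-1,0)$ and apply Lemma \ref{lem:sample}(ii) to a real translate of $(s_n)$.
\end{proof}

Fix a real number $a>\max\{0,\omega_0(A_1)\}$. For $k\in\mathbb Z$ put $a_k=a+ik$ and $d_k=(a_k-A_1)^{-1}B_1$. The vectors $d_k$ are bounded in $X_1$.

\begin{lemma}\label{lem:spec}
The resolvent of $A_1$ is meromorphic on $\C_{-\omega}$. There is a bounded linear map $x\mapsto f_x$ from $X_1$ into $H^2(\C_{-\omega})$ such that
\begin{equation}\label{fx}
(s-A_1)^{-1}x-(s-A_1)^{-1}B_1f_x(s)\quad\mbox{extends holomorphically to }\C_{-\omega}.
\end{equation}
Moreover, for every $\gamma\in(0,\omega)$ the following assertions hold.

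(i). The poles in $\overline{\C_{-\gamma}}$, repeated according to their orders, have bounded density.

(ii). For every $\eta>0$, the functions $(s-A_1)^{-1}$ and $(s-A_1)^{-1}B_1$ are bounded on the set of $s\in\overline{\C_{-\gamma}}$ with $\dist(s,\sigma(A_1))\ge\eta$.
\end{lemma}

\begin{proof}
The triples $(x,y,x_1)$ in Assumption \ref{ass}(i) form a closed subspace of the product of $X_1$ and two weighted $L^2$ spaces. Its projection to $X_1$ is onto and so has a bounded linear right inverse. With this choice of $y$ and $x_1$, define $f_x=-\hat y$ and $R(s)x=\hat x_1(s)$, where the hat denotes the Laplace transform. Both are holomorphic on $\C_{-\omega}$ and bounded by $M\|x\|$ on each smaller half-plane, and
\begin{equation}\label{bez}
(s-A_1)R(s)x+B_1f_x(s)=x,\qquad s\in\C_{-\omega}.
\end{equation}
This gives \eqref{fx}. Write $B_1=(s-A_1)d_k+(a_k-s)d_k$ and apply \eqref{bez} to the last $d_k$. We obtain $B_1m_k(s)=(s-A_1)n_k(s)$, where
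\[
m_k(s)=1-(a_k-s)f_{d_k}(s),\qquad n_k(s)=d_k+(a_k-s)R(s)d_k .
\]
Wherever $m_k(s)\ne0$, the operator
\begin{equation}\label{resform}
x\mapsto R(s)x+n_k(s)f_x(s)/m_k(s)
\end{equation}
is therefore a right inverse of $s-A_1$. It is a left inverse for large $\re s$, and hence, by analytic continuation, at every such point. So \eqref{resform} is the resolvent. It is meromorphic, and the order of each pole is at most the order of the corresponding zero of $m_k$.

The functions $m_k(\cdot+ik)$ are uniformly bounded on compact subsets of $\C_{-\omega}$ and equal $1$ at $a$. Lemma \ref{lem:normal} now gives (i).

For (ii) we may assume $\eta<\min\{1,\omega-\gamma\}$ and $\re s\le a$. Let $k\le\im s<k+1$. By Lemma \ref{lem:normal}, $m_k$ has at most $N$ zeros in the disc of radius $\eta$ about $s$, with $N$ independent of $s$. Cut this disc into $N+1$ concentric open annuli of equal width. One of them contains no zero, so $|m_k|\ge c$ on its middle circle, again by Lemma \ref{lem:normal}. Thus \eqref{resform} is bounded on that circle, and the maximum principle bounds the resolvent at $s$. Finally,
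\begin{equation}\label{RB}
(s-A_1)^{-1}B_1=d_k+(a_k-s)(s-A_1)^{-1}d_k ,
\end{equation}
which gives the second bound.
\end{proof}

\section{Sylvester equations}\label{s4}

The spectra of $A_1$ and $A_2$ may meet, so we solve the Sylvester equation on a part of $X_1$ only. There may be no vertical line at positive distance from $\sigma(A_1)$, and we therefore assemble this part from small clusters of eigenvalues.

Fix $0<\gamma<\gamma_1<\gamma_2<\gamma_3<\omega$. Let $N\ge1$ bound the number of poles of the resolvent of $A_1$, counted with their orders, in the intersection of $\overline{\C_{-\gamma_2}}$ with any closed horizontal strip of height $2$. Choose $\eta>0$ with
\[
\delta:=2N\eta<\min\{1,\gamma_1-\gamma\}.
\]
Form the union of the open discs of radius $\eta$ about the poles in $\overline{\C_{-\gamma_2}}$. Let $\Omega_j$ be those of its components that meet $\Lambda_\gamma$, pick $\lambda_j\in\Omega_j\cap\Lambda_\gamma$, and let $\Gamma_j$ be the positively oriented boundary of $\Omega_j$.

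A connected union of $N+1$ discs would have all its centers within distance $\delta<1$ of one of them, contrary to the choice of $N$. Hence $\Omega_j$ consists of at most $N$ discs and has diameter at most $\delta$. The contours $\Gamma_j$ have bounded length, lie in $\re s\ge-\gamma-\delta>-\gamma_1$, and stay at a fixed positive distance from $\sigma(A_1)$. Define
\[
P_j=\frac1{2\pi i}\int_{\Gamma_j}(s-A_1)^{-1}ds,\qquad E_j=A_1|_{\Ran P_j},\qquad b_j=(a-E_j)P_jd_0 .
\]
By \eqref{RB} and Lemma \ref{lem:spec}(ii), every $f$ holomorphic near $\overline{\Omega_j}$ satisfies
\begin{equation}\label{calc}
f(E_j)b_j=\frac1{2\pi i}\int_{\Gamma_j}f(s)(s-A_1)^{-1}B_1\,ds,\qquad \|f(E_j)b_j\|\le M\max_{\Gamma_j}|f| .
\end{equation}
In particular, \eqref{fx} gives
\begin{equation}\label{cyc}
P_jx=f_x(E_j)b_j,\qquad\forall\,x\in X_1 .
\end{equation}
So $f(E_j)b_j=0$ implies $f(E_j)=0$, and we conclude that
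\begin{equation}\label{kerf}
f(E_j)b_j=0\iff f\mbox{ vanishes at each pole in }\Omega_j\mbox{ to at least the order of that pole.}
\end{equation}
If $A_1x+B_1y\in X_1$, then $x-d_0y\in D(A_1)$ and $A_1x+B_1y=A_1(x-d_0y)+ad_0y$. Therefore
\begin{equation}\label{proj}
P_j(A_1x+B_1y)=E_jP_jx+b_jy .
\end{equation}

\begin{lemma}\label{lem:split}
The series $P=\sum P_j$ converges strongly to a projection commuting with $e^{A_1t}$. The map $x\mapsto(P_jx)$ is an isomorphism of $X_u:=\Ran P$ onto the $\ell^2$-sum of the spaces $\Ran P_j$. The restriction of $e^{A_1t}$ to $\Ker P$ has growth bound at most $-\gamma$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:spec}(ii), $P_j$ and $(\lambda_j-A_1)P_j$ are uniformly bounded. Lemma \ref{lem:sum} gives $\|\sum z_j\|^2\le M\sum\|z_j\|^2$ for $z_j\in\Ran P_j$. The same holds for $A_1^*$ and $P_j^*$. Thus, for finite sums,
\[
\sum\|P_jx\|^2=\Big\langle x,\sum P_j^*P_jx\Big\rangle\le M\|x\|\Big(\sum\|P_jx\|^2\Big)^{1/2}.
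\]
Since $P_jP_k=0$ for $j\neq k$, the first two assertions follow.

For $x\in\Ker P$, the function $(s-A_1)^{-1}x$ extends holomorphically to each $\Omega_j$, and it is bounded there by $M\|x\|$ by the maximum principle. A point of $\C_{-\gamma+\varepsilon}$ outside $\bigcup\Omega_j$ has distance at least $\min\{\varepsilon,\eta\}$ from $\sigma(A_1)$. So the resolvent of the restriction is bounded on $\C_{-\gamma+\varepsilon}$ for every $\varepsilon>0$, and the Gearhart--Pr\"uss theorem applies.
\end{proof}

Applying Lemma \ref{lem:sample}(i) to points where $|f|$ is largest on $\Gamma_j$, we get
\begin{equation}\label{maxsum}
\sum_j\max_{\Gamma_j}|f|^2\le M\|f\|^2,\qquad\forall\,f\in H^2(\C_{-\gamma_1}).
\end{equation}
Hence $Jf=\sum_jf(E_j)b_j$ defines a bounded operator from $H^2(\C_{-\gamma_1})$ into $X_u$. We set
\begin{equation}\label{S}
Sx_2=J\big(C_2(\cdot-A_2)^{-1}x_2\big),\qquad \Pi(x_1,x_2)=Px_1+Sx_2 .
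\end{equation}
In view of \eqref{calc}, this is Rosenblum's formula \cite{Ros} on the infinite contour $\bigcup\Gamma_j$.

\begin{lemma}\label{lem:syl}
The operators $S\in\mathcal L(X_2,X_u)$ and $\Pi\in\mathcal L(\X,X_u)$ have the following properties.

(i). The Sylvester equations $E_jP_jS-P_jSA_2=b_jC_2$ hold on $D(A_2)$.

(ii). $\Ker\Pi$ is invariant under $e^{\A t}$, and the restriction has growth bound at most $-\gamma$.

(iii). If $\mu\notin\sigma(A_1)$ and $-\omega<\re\mu\le-\gamma_1$, then
\begin{equation}\label{Pimode}
P_j\Pi\big(g(\mu)(\mu-A_1)^{-1}B_1,\ h(\mu)\big)=g(E_j)(\mu-E_j)^{-1}b_j .
\end{equation}
\end{lemma}

\begin{proof}
Part (i) follows from $sC_2(s-A_2)^{-1}x_2-C_2(s-A_2)^{-1}A_2x_2=C_2x_2$.

By (i) and \eqref{proj}, $P_j\Pi\A=E_jP_j\Pi$ on $D(\A)$. Hence $P_j\Pi e^{\A t}=e^{E_jt}P_j\Pi$, which proves invariance. Consider a free motion starting from a unit vector of $\Ker\Pi$. Then $x_2(t)$, $Px_1(t)=-Sx_2(t)$ and $\|y\|_{L^2(t,t+1)}$ are bounded by $Me^{-\omega t}$. Split the variation of constants formula for $x_1$ into intervals of length at most one and apply $I-P$. Admissibility and Lemma \ref{lem:split} give $\|(I-P)x_1(t)\|\le M_{\gamma'}e^{-\gamma't}$ for every $\gamma'<\gamma$. This proves (ii).

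By \eqref{proj}, $P_j(\mu-A_1)^{-1}B_1=(\mu-E_j)^{-1}b_j$. By \eqref{resid}, $C_2(s-A_2)^{-1}h(\mu)=[g(s)-g(\mu)]/(\mu-s)$. Adding the two contributions gives (iii).
\end{proof}

We next show that the Bessel property survives bounded displacements of the frequencies.

\begin{lemma}\label{lem:pert}
Suppose that $({\rm B}_\gamma)$ holds. There is $M_0\ge0$ such that
\begin{equation}\label{lip}
|g(s)/g(\lambda)-1|\le M_0|s-\lambda|,\qquad\lambda\in\Lambda_\gamma,\ s\in\overline{\C_{-\omega}}.
\end{equation}
Moreover, let $L>0$, and for finitely many $\lambda\in\Lambda_\gamma$ let $\nu_\lambda$ be a complex measure on $\{s\in\overline{\C_{-\omega}}:|s-\lambda|\le L\}$, with total variation $\|\nu_\lambda\|$. Then
\begin{equation}\label{meas}
\Big\|\sum_\lambda\frac1{g(\lambda)}\int h\,d\nu_\lambda\Big\|^2\le M_L\sum_\lambda\|\nu_\lambda\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
A Bessel sequence is bounded, so \eqref{lip} follows from \eqref{resid}. Also by \eqref{resid}, the term with index $\lambda$ on the left of \eqref{meas} equals $\nu_\lambda(\C)v(\lambda)+z_\lambda$, where
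\[
z_\lambda=\int(\lambda-s)(s-A_2)^{-1}v(\lambda)\,d\nu_\lambda(s),\qquad
\|z_\lambda\|+\|(\lambda-A_2)z_\lambda\|\le M_L\|\nu_\lambda\| .
\]
Use \eqref{bessel} for the first summands and Lemma \ref{lem:sum}, with $B=0$, for the second.
\end{proof}

For the remainder of this section, assume $({\rm B}_\gamma)$. As $M_0$ does not depend on $\eta$, we may take $\eta$ so small that $M_0\delta\le1/2$. Then
\begin{equation}\label{glow}
|g(s)|\ge|g(\lambda_j)|/2,\qquad s\in\overline{\Omega_j}.
\end{equation}
List the poles in $\bigcup\Omega_j$ as $(\alpha_n)$, repeated according to their orders, and let $j(n)$ be the index with $\alpha_n\in\Omega_{j(n)}$. The feedback will move each $\alpha_n$ horizontally to a point $\mu_n$.

\begin{lemma}\label{lem:poles}
There are points $\mu_n\in[-\gamma_3,-\gamma_2]+i\im\alpha_n$ and $c>0$ such that
\begin{equation}\label{mu}
\dist(\mu_n,\sigma(A_1))\ge c,\qquad|\mu_n-\mu_k|\ge c\ \ (k\ne n),\qquad|g(\mu_n)|\ge c|g(\lambda_{j(n)})| .
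\end{equation}
The product
\begin{equation}\label{F}
F(s)=\prod_n\frac{(s-\alpha_n)(a-\mu_n)}{(s-\mu_n)(a-\alpha_n)}
\end{equation}
is meromorphic on $\C$, with zeros $\alpha_n$ and simple poles $\mu_n$. For each $\varepsilon>0$, $F$ is bounded at distance at least $\varepsilon$ from its poles, and $1/F$ is bounded at distance at least $\varepsilon$ from the zeros of $F$. The residues $\rho_n$ of $F$ at $\mu_n$ are bounded.
\end{lemma}

\begin{proof}
By \eqref{lip}, the functions $g(\cdot+i\im\lambda_j)/g(\lambda_j)$ satisfy the hypotheses of Lemma \ref{lem:normal} on $\C_{-\omega}$. Choose the $\mu_n$ one after another. Within distance $\varepsilon_0=(\omega-\gamma_3)/2$ of the $n$th segment there are at most $N'$ points that are zeros of $g$, points of $\sigma(A_1)$ or earlier choices $\mu_k$, with $N'\geq1$ independent of $n$. Discs of a fixed radius less than $\min\{\varepsilon_0,(\gamma_3-\gamma_2)/(2N')\}$ about these points cannot cover the segment. Take $\mu_n$ outside them. Then \eqref{mu} holds, its last inequality by Lemma \ref{lem:normal}.

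The $n$th factor of \eqref{F} differs from $1$ by $(s-a)(\alpha_n-\mu_n)/[(s-\mu_n)(a-\alpha_n)]$. By bounded density, the product converges locally uniformly away from the $\mu_n$. Since $\im\alpha_n=\im\mu_n$,
\[
\frac{|s-\alpha_n|^2}{|s-\mu_n|^2}=1+\frac{\re(\mu_n-\alpha_n)\re(2s-\alpha_n-\mu_n)}{|s-\mu_n|^2}\le\exp\frac{M(1+|\re s|)}{|s-\mu_n|^2}.
\]
If $|s-\mu_n|\ge\varepsilon$ for all $n$, then $|s-\mu_n|\ge c_\varepsilon(1+|\re s|+|\im(s-\mu_n)|)$, so the sum of the exponents is bounded independently of $s$. The same estimate holds with $\alpha_n$ and $\mu_n$ exchanged. Applied at $s$ and at $a$, these estimates give the bounds on $F$ and $1/F$. The residues are bounded because the poles are uniformly separated.
\end{proof}

For $\mathbf c=(c_n)\in\ell^2$, define
\begin{equation}\label{Theta}
\Theta\mathbf c=\sum_nc_n\Phi_n,\qquad\Phi_n=\big((\mu_n-A_1)^{-1}B_1,\ h(\mu_n)/g(\mu_n)\big).
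\end{equation}

\begin{lemma}\label{lem:iso}
Under $({\rm B}_\gamma)$, the operator $\Theta:\ell^2\to\X$ is bounded, and $Q=\Pi\Theta$ is an isomorphism of $\ell^2$ onto $X_u$.
\end{lemma}

\begin{proof}
The first component of $\Theta$ is bounded by \eqref{mu} and Lemmas \ref{lem:sum} and \ref{lem:spec}(ii). For the second, apply \eqref{meas} with $\nu_{\lambda_j}$ having mass $c_ng(\lambda_j)/g(\mu_n)$ at each $\mu_n$ with $j(n)=j$. By \eqref{Pimode},
\begin{equation}\label{Qblock}
P_j\Pi\Phi_n=g(\mu_n)^{-1}g(E_j)(\mu_n-E_j)^{-1}b_j .
\end{equation}
We construct the inverse of $Q$. If $x\in X_u$ has only finitely many nonzero components $P_jx$, put
\begin{equation}\label{T}
(Tx)_n=\frac{\rho_n}{2\pi i}\sum_{j:\,P_jx\neq0}\int_{\Gamma_j}\frac{f_x(s)}{F(s)}\,\frac{g(\mu_n)}{g(s)(s-\mu_n)}\,ds .
\end{equation}
By \eqref{cyc}, \eqref{kerf} and \eqref{glow}, the $j$th integral is unchanged if $f_x$ is replaced by any $f$, holomorphic near $\overline{\Omega_j}$, with $f(E_j)b_j=P_jx$.

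\emph{Step 1: $T$ is bounded.} By \eqref{resid},
\begin{equation}\label{key}
\frac{g(\mu_n)}{g(s)(s-\mu_n)}=\frac1{s-\mu_n}+C_2(\mu_n-A_2)^{-1}\frac{h(s)}{g(s)} .
\end{equation}
Let $t_j=\max_{\Gamma_j}|f_x/F|$. By Lemma \ref{lem:poles} and \eqref{maxsum}, $\sum t_j^2\le M\|x\|^2$. The second term of \eqref{key} contributes $\rho_nC_2(\mu_n-A_2)^{-1}w$ to \eqref{T}, where
\[
w=\frac1{2\pi i}\sum_{j:\,P_jx\neq0}\int_{\Gamma_j}\frac{f_x(s)}{F(s)}\frac{h(s)}{g(s)}\,ds .
\]
By \eqref{glow} and \eqref{meas}, $\|w\|\le M\|x\|$. The admissibility of $C_2$ and Lemma \ref{lem:sample}(i) bound the $\ell^2$ norm of this contribution by $M\|x\|$.

For the first term, let $s_j\in\Gamma_j$ be arbitrary and $\tau=(\gamma_1+\gamma_2)/2$. Then
\[
\frac1{s_j-\mu_n}=\int_0^\infty e^{-(s_j+\tau)t}e^{(\mu_n+\tau)t}dt .
\]
The Cauchy--Schwarz inequality and two applications of Lemma \ref{lem:sample}(ii) show that this matrix is bounded on $\ell^2$, uniformly in the choice of the $s_j$. Parametrize each $\Gamma_j$ piecewise over $[0,1]$ with uniformly bounded speed and apply Minkowski's integral inequality. The first contribution then has $\ell^2$ norm at most $M(\sum t_j^2)^{1/2}$. Hence $T$ extends to an element of $\mathcal L(X_u,\ell^2)$.

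\emph{Step 2: $TQ=I$.} Since $2N\eta<1$, each horizontal strip of height one contains a horizontal line at distance more than $\eta$ from all $\alpha_n$, and so from all $\mu_n$. For large integers $l$, let $\mathcal R_l$ be a rectangle with vertical sides $\re s=\pm l$ and horizontal sides on such lines within distance one of $\im s=\pm l$. Its boundary avoids every $\overline{\Omega_j}$, and $F$ and $1/F$ are bounded there uniformly in $l$. Approximate $\Pi\Phi_k$ by the sum of its components with $\Omega_j\subset\mathcal R_l$. From \eqref{Qblock} we find
\[
(T\Pi\Phi_k)_n=\rho_n\frac{g(\mu_n)}{g(\mu_k)}\lim_{l\to\infty}\sum_{\Omega_j\subset\mathcal R_l}\frac1{2\pi i}\int_{\Gamma_j}\frac{ds}{F(s)(s-\mu_n)(\mu_k-s)} .
\]
The integral of the same function over $\partial\mathcal R_l$ is $O(1/l)$. If $k\ne n$, the function has no pole outside $\bigcup\Omega_j$. If $k=n$, it has one more pole, at $\mu_n$, with residue $-1/\rho_n$. By the residue theorem, $(T\Pi\Phi_k)_n$ equals $0$ in the first case and $1$ in the second.

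\emph{Step 3: $QT=I$.} It suffices to consider $0\neq x\in\Ran P_j$. Let $r$ be the sum of the principal parts of $f_x/(gF)$ in $\Omega_j$. It is a rational function vanishing at infinity, and Cauchy's formula turns \eqref{T} into $(Tx)_n=-\rho_ng(\mu_n)r(\mu_n)$. The function $Fr$ has no poles other than the $\mu_n$ and is $O(1/l)$ on $\partial\mathcal R_l$. Integrating $F(\zeta)r(\zeta)/(\zeta-s)$ over $\partial\mathcal R_l$ gives
\[
F(s)r(s)=\sum_n\frac{\rho_nr(\mu_n)}{s-\mu_n},
\]
with uniform convergence near each $\overline{\Omega_k}$. By \eqref{Qblock}, $P_kQTx=(gFr)(E_k)b_k$. For $k\ne j$ this is zero by \eqref{kerf}. In $\Omega_j$, the function $gFr-f_x$ is a holomorphic multiple of $F$, so $P_jQTx=f_x(E_j)b_j=x$.
\end{proof}

\section{Actuator dynamics compensation}\label{s5}

\begin{theorem}\label{th:main}
Suppose that Assumption \ref{ass} holds, and let $0<\gamma<\omega$.

(i). If \eqref{sys} has a closed loop $\cl$ with $\omega_0(\cl)<-\gamma$, then $({\rm B}_\gamma)$ holds.

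(ii). If $({\rm B}_\gamma)$ holds, then the feedback
\begin{equation}\label{law}
u=K(Px_1+Sx_2),\qquad Kp=\sum_n\frac{(Q^{-1}p)_n}{g(\mu_n)},\qquad D(K)=\{Q\mathbf c:(\mu_nc_n)\in\ell^2\},
\end{equation}
defines a closed loop $\cl$ with $\omega_0(\cl)\le-\gamma$. Its domain consists of all $\xi\in\X$ such that $\Pi\xi\in D(K)$ and the right side of \eqref{rel}, with $u=K\Pi\xi$, belongs to $\X$.

Consequently, \eqref{sys} has an exponentially stable closed loop if and only if $({\rm B}_\gamma)$ holds for some $\gamma\in(0,\omega)$.
\end{theorem}

\begin{proof}
(i). Let $\lambda\in\Lambda_\gamma$. As $\lambda$ is a pole of the resolvent, there is a unit vector $\psi$ with $A_1^*\psi=\bar\lambda\psi$. Put $\kappa_\lambda=\langle B_1,\psi\rangle$. For $k\le\im\lambda<k+1$ we have $\kappa_\lambda=(a_k-\lambda)\langle d_k,\psi\rangle$, so $|\kappa_\lambda|\le M$.

Let $(x_1,x_2)=(\lambda-\cl)^{-1}(\psi,0)$ and take $u$ as in \eqref{rel}. The second component gives $x_2=h(\lambda)u$ and hence $y=g(\lambda)u$. The first gives $(\lambda-A_1)x_1-B_1y=\psi$. Pairing this with $\psi$ yields
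\begin{equation}\label{nec}
-\kappa_\lambda g(\lambda)u=1 .
\end{equation}
Thus $g(\lambda)\ne0$ and $v(\lambda)=-\kappa_\lambda x_2$. It follows that
\[
|\langle v(\lambda),z\rangle|\le M\|(\bar\lambda-\cl^*)^{-1}(0,z)\|,\qquad\forall\,z\in X_2 .
\]
For $\gamma<\gamma'<-\omega_0(\cl)$, the function $(\cdot-\cl^*)^{-1}(0,z)$ has norm at most $M\|z\|$ in $H^2(\C_{-\gamma'};\X)$. Lemmas \ref{lem:sample}(i) and \ref{lem:spec}(i) now give \eqref{bessel}.

(ii). By Lemma \ref{lem:iso}, $(\mathbf c,\zeta)\mapsto\Theta\mathbf c+\zeta$ is an isomorphism of $\ell^2\times\Ker\Pi$ onto $\X$, and the first coordinate of $\xi\in\X$ is $Q^{-1}\Pi\xi$. By Lemma \ref{lem:syl}(ii), the formula
\begin{equation}\label{sg}
e^{\cl t}(\Theta\mathbf c+\zeta)=\sum_ne^{\mu_nt}c_n\Phi_n+e^{\A t}\zeta
\end{equation}
defines a $C_0$-semigroup with growth bound at most $-\gamma$. The domain of its generator is given by $(\mu_nc_n)\in\ell^2$ and $\zeta\in D(\A)\cap\Ker\Pi$.

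If $\mathbf c$ is finitely supported, \eqref{rel} holds with $u=\sum c_n/g(\mu_n)$, by the definition of $\Phi_n$. For a general $\xi\in D(\cl)$, truncate $\mathbf c$ to obtain $\xi_k\to\xi$ with $\cl\xi_k\to\cl\xi$ and with inputs $u_k$. By the second component of \eqref{rel}, $B_2u_k$ converges in $[D(A_2^*)]'$. Hence $u_k$ converges if $B_2\ne0$. If $B_2=0$, then $g$ is constant and $u_k$ converges because $\mathbf c\in\ell^1$. So the series in \eqref{law} converges. By \eqref{out} the outputs converge as well, and \eqref{rel} holds for $\xi$ with $u=K\Pi\xi$.

Conversely, suppose that $\Pi\xi=Q\mathbf c\in D(K)$ and that the right side of \eqref{rel} with $u=K\Pi\xi$ lies in $\X$. Subtracting the same expression for $\Theta\mathbf c\in D(\cl)$ shows that $\xi-\Theta\mathbf c\in D(\A)\cap\Ker\Pi$. Therefore $\xi\in D(\cl)$.
\end{proof}

\begin{remark}\label{rem:adm}
Suppose in (i) that the feedback is admissible, meaning that $u$ is given by an admissible observation operator for $e^{\cl t}$. Then the numbers $u$ in \eqref{nec} are bounded, so $\inf_{\Lambda_\gamma}|g|>0$. This includes bounded feedback and the regular feedback of \cite{WC}. Thus \eqref{law} cannot be admissible for a small $\gamma$ if $g$ tends to zero along infinitely many eigenvalues in $\overline{\C_0}$. The signal that reaches the plant nevertheless satisfies $\|y\|_{L^2(0,\infty)}\le M\|\xi(0)\|_{\X}$, by \eqref{sg} and Lemma \ref{lem:sample}(ii).
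\end{remark}

\begin{remark}\label{rem:dyn}
Dynamic compensators do no better. The proof of (i) applies unchanged to a generator on $\X\times X_3$, with $X_3$ any Hilbert space, whose first two components have the form \eqref{rel}.
\end{remark}

If square integrable controls are required, the state space may have to be reduced. Suppose now that the actuator is \emph{well-posed}, that is, $B_2$ is admissible and $g$ is bounded on $\C_{-\omega}$. Every $u\in L^2_{\rm loc}$ then produces a trajectory of \eqref{sys}, depending continuously on $u$ and the initial state. Lemmas \ref{lem:split} and \ref{lem:syl} do not use $({\rm B}_\gamma)$, and $g(E)=\sum g(E_j)P_j$ is a bounded operator on $X_u$.

\begin{theorem}\label{th:space}
In addition to Assumption \ref{ass}, suppose that the actuator is well-posed. Let $0<\gamma<\gamma_1<\omega$ and construct $P$ and $S$ as in Section \ref{s4}. Let $\mathcal S$ be the set of initial states for which some control makes both $e^{\gamma_1t}u(t)$ and $e^{\gamma_1t}(x_1(t),x_2(t))$ square integrable.

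(i). If $g$ has a zero in $\Lambda_{\gamma_1}$, then $\mathcal S$ is not dense in $\X$.

(ii). Otherwise, $g(E)$ is injective and
\begin{equation}\label{Xg}
\X_g=\{(x_1,x_2)\in\X:\ Px_1+Sx_2\in\Ran g(E)\},\qquad\|\xi\|_g^2=\|\xi\|^2+\|g(E)^{-1}\Pi\xi\|^2,
\end{equation}
is a Hilbert space that is dense in $\X$ and contains $\mathcal S$. It carries a $C_0$-semigroup with growth bound at most $-\gamma$ whose orbits are trajectories of \eqref{sys}, with controls satisfying $\|e^{\gamma_1t}u\|_{L^2}\le M\|\xi(0)\|_g$. Along classical orbits, $u(t)$ is a fixed linear functional of $Px_1(t)+Sx_2(t)$.
\end{theorem}

\begin{proof}
For $\xi=(x_1,x_2)\in\mathcal S$, the Laplace transform gives
\begin{equation}\label{lap}
(s-A_1)\hat x_1(s)=x_1+B_1\big[C_2(s-A_2)^{-1}x_2+g(s)\hat u(s)\big],\qquad s\in\C_{-\gamma_1}.
\end{equation}
If $g(\lambda)=0$ with $\lambda\in\Lambda_{\gamma_1}$, pair \eqref{lap} at $s=\lambda$ with an eigenvector of $A_1^*$ for $\bar\lambda$. This places $\mathcal S$ in a closed hyperplane and proves (i).

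In case (ii), every $g(E_j)$ is invertible, so $g(E)$ is injective with dense range. The operator $g(E)^{-1}\Pi$ is closed, and hence $\X_g$ is complete. It is dense because $\X=(X_u\times\{0\})\oplus\Ker\Pi$. Apply $(s-A_1)^{-1}$ to \eqref{lap} and integrate over each $\Gamma_j$. By \eqref{calc} we obtain $\Pi\xi=-g(E)J\hat u$, so $\mathcal S\subset\X_g$.

Now apply Lemmas \ref{lem:poles} and \ref{lem:iso} to the same plant and the same clusters with the trivial actuator $y=u$, for which $M_0=0$. We obtain points $\mu_n$ and an isomorphism $Q_0:\ell^2\to X_u$ with $P_jQ_0\mathbf c=\sum_nc_n(\mu_n-E_j)^{-1}b_j$. Return to the given actuator and put
\[
\Theta_0\mathbf c=\sum_nc_n\big(g(\mu_n)(\mu_n-A_1)^{-1}B_1,\ h(\mu_n)\big).
\]
By Lemma \ref{lem:sum}, $\Theta_0\in\mathcal L(\ell^2,\X)$, and \eqref{Pimode} gives $\Pi\Theta_0=g(E)Q_0$. Hence $(\mathbf c,\zeta)\mapsto\Theta_0\mathbf c+\zeta$ is an isomorphism of $\ell^2\times\Ker\Pi$ onto $\X_g$. Define the semigroup as in \eqref{sg}, with $\Theta_0$ in place of $\Theta$. For finitely supported $\mathbf c$, its orbit is the trajectory with control $u(t)=\sum c_ne^{\mu_nt}$. Since $\re\mu_n\le-\gamma_2$, Lemma \ref{lem:sample}(ii) gives the bound on $u$, and well-posedness extends the statement to all $\mathbf c$. On the domain of the generator, $u=\sum_n(Q_0^{-1}g(E)^{-1}\Pi\xi)_n$.
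\end{proof}

Since $\gamma_1-\gamma$ is arbitrarily small, $\X_g$ is the largest exponentially stabilizable space up to an arbitrarily small loss in the rate. In the full space $\X$, the design of Theorem \ref{th:main} has four steps:
\begin{itemize}
\item Locate the eigenvalues $\Lambda_\gamma$ of the plant and test \eqref{bessel}.
\item Group them into clusters, and compute $P$ and the Sylvester solution \eqref{S}.
\item Choose the poles $\mu_n$ as in \eqref{mu} and form the product \eqref{F}.
\item Compute $Q^{-1}=T$ from \eqref{T} and apply the feedback \eqref{law}.
\end{itemize}

\section{PDEs with ODE dynamics}\label{s6}

In \cite[Section 7]{FWG}, a heat equation with finitely many unstable modes is stabilized through an ODE. Finiteness turns out to be necessary for every feedback. The classical obstructions of this kind, such as \cite{Gibson}, concern compact feedback.

\begin{corollary}\label{cor:ode}
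In addition to Assumption \ref{ass}, suppose that $C_2$ is bounded and $y=C_2x_2$. Then \eqref{sys} has an exponentially stable closed loop if and only if, for some $\gamma\in(0,\omega)$, the set $\Lambda_\gamma$ is finite and contains no zero of $g$.

If $X_2$ is finite-dimensional and $g$ has relative degree $r$ and no zero in $\Lambda_{\gamma_1}$, then the space of Theorem \ref{th:space} is
\[
\X_g=\{(x_1,x_2)\in\X:\ Px_1+Sx_2\in D(A_1^r)\}.
\]
\end{corollary}

\begin{proof}
We have $C_2v(\lambda)=1$. Taking for $z$ in \eqref{bessel} the vector that represents $C_2$ shows that $\Lambda_\gamma$ is finite. Conversely, a finite family is a Bessel sequence. So the first assertion follows from Theorem \ref{th:main}.

For the second, $(a-s)^rg(s)$ has a finite nonzero limit at infinity. This function and its reciprocal are therefore uniformly bounded on all but finitely many $\overline{\Omega_j}$, and on the remaining clusters $(a-E_j)^rg(E_j)$ is invertible. Hence $g(E)$ is the product of $(a-A_1)^{-r}|_{X_u}$ and an isomorphism of $X_u$.
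\end{proof}

\section{PDEs with heat dynamics}\label{s7}

Let $A_2$ be self-adjoint with $A_2\le-\omega_2<-\omega$. Let $B_2\in[D((-A_2)^{1/2})]'$ and take the collocated output $y=\langle x_2,B_2\rangle$. Both $B_2$ and $C_2$ are admissible \cite[Section 5.1]{TW}, and
\begin{equation}\label{stielt}
g(s)=\int_{[\omega_2,\infty)}\frac{dm(\tau)}{s+\tau},\qquad
\langle h(s),h(s')\rangle=\int_{[\omega_2,\infty)}\frac{dm(\tau)}{(s+\tau)(\bar s'+\tau)},
\end{equation}
where $m$ is the spectral measure of $-A_2$ associated with $B_2$.

\begin{theorem}\label{th:count}
Let the plant satisfy Assumption \ref{ass}(i), and let the actuator be as above, with $g(r)\asymp r^{-\beta}$ for real $r\ge1$ and some $\beta\in(0,1)$. Then \eqref{sys} has an exponentially stable closed loop if and only if, for some $\gamma\in(0,\omega)$,
\begin{equation}\label{count}
\#\{\lambda\in\Lambda_\gamma:|\lambda|\le R\}=O(R^{1-\beta}),\qquad R\to\infty .
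\end{equation}
\end{theorem}

\begin{proof}
We show that \eqref{count} is equivalent to $({\rm B}_\gamma)$. Put $r_\lambda=1+|\lambda|$. For $\lambda\in\Lambda_\gamma$ and $\tau\ge\omega_2$ we have $\re(\lambda+\tau)\ge c\tau$, and so $|\lambda+\tau|\asymp r_\lambda+\tau$. For fixed $\lambda$, the numbers $1/(\lambda+\tau)$ lie in one closed quadrant. Hence, for every positive measure $m'$ on $[\omega_2,\infty)$ with $\int\tau^{-1}dm'<\infty$,
\begin{equation}\label{quad}
\Big|\int\frac{dm'(\tau)}{\lambda+\tau}\Big|\asymp\int\frac{dm'(\tau)}{r_\lambda+\tau},
\end{equation}
with constants independent of $m'$ and $\lambda$. In particular, $|g(\lambda)|\asymp r_\lambda^{-\beta}$.

Suppose that \eqref{count} holds. Number the points of $\Lambda_\gamma$ by increasing modulus, and write $r_n$ and $v_n$ for the corresponding $r_\lambda$ and $v(\lambda)$. Then $n\le Mr_n^{1-\beta}$. For $k\le n$, \eqref{stielt} gives
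\[
|\langle v_k,v_n\rangle|\le Mr_k^\beta r_n^\beta\int\frac{dm(\tau)}{(r_k+\tau)(r_n+\tau)}\le Mr_k^\beta r_n^{\beta-1}g(r_k)\le Mr_n^{\beta-1}\le\frac M{k+n}.
\]
By Hilbert's inequality the Gram matrix is bounded on $\ell^2$, which is \eqref{bessel}.

Suppose that \eqref{bessel} holds, and take $z=h(R)$ with $R\ge1$. Since $g$ is convex on $(0,\infty)$, a sufficiently large fixed $L$ gives
\[
\|z\|^2=-g'(R)\ge\frac{g(R)-g(LR)}{(L-1)R}\ge cR^{-1-\beta}.
\]
For $R/2<r_\lambda\le R$, apply \eqref{quad} with $dm'=dm/(R+\tau)$ to get $|\langle v(\lambda),z\rangle|\ge cR^\beta\|z\|^2$. By \eqref{bessel}, the number of these $\lambda$ is at most $MR^{-2\beta}\|z\|^{-2}\le MR^{1-\beta}$. Summing over dyadic values of $R$ proves \eqref{count}.
\end{proof}

As an example, let $\mathcal O\subset\mathbb R^d$ be a bounded smooth domain and let $b\in L^2(\partial\mathcal O)$ be real and nonzero. Consider, on $X_2=L^2(\mathcal O)$, the actuator
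\begin{equation}\label{heat}
z_t=\Delta z-z\ \mbox{ in }\mathcal O,\qquad\partial_\nu z=b\,u\ \mbox{ on }\partial\mathcal O,\qquad y=\int_{\partial\mathcal O}b\,z .
\end{equation}
By the Riesz representation theorem,
\[
g(r)=\sup_{0\neq\phi\in H^1(\mathcal O)}\frac{|\int_{\partial\mathcal O}b\phi|^2}{\|\nabla\phi\|^2+(1+r)\|\phi\|^2}.
\]
The trace inequality $\|\phi\|_{L^2(\partial\mathcal O)}^2\le M\|\phi\|_{H^1}\|\phi\|_{L^2}$ gives $g(r)\le Mr^{-1/2}$. For the reverse bound, take $\phi=\chi e^{-\sqrt r\dist(\cdot,\partial\mathcal O)}$ with $\chi$ smooth and $\int_{\partial\mathcal O}b\chi\ne0$. Thus $\beta=1/2$.

We connect \eqref{heat} to each of the following plants on $(0,1)$, taken in its usual energy space:
\begin{align}
&w_t=iw_{xx}+\kappa w\quad(\kappa\ge0), &&w(0,t)=0,\quad w_x(1,t)=y(t);\label{schr}\\
&w_{tt}+w_{xxxx}=0, &&w(0,t)=w_{xx}(0,t)=w_x(1,t)=0,\quad w_{xxx}(1,t)=-y(t);\label{beam}\\
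&w_{tt}=w_{xx}, &&w(0,t)=0,\quad w_x(1,t)=y(t).\label{wave}
\end{align}

\begin{corollary}\label{cor:three}
Behind the actuator \eqref{heat}, the plants \eqref{schr} and \eqref{beam} have exponentially stable closed loops, but none with admissible feedback. The plant \eqref{wave} has no exponentially stable closed loop.
\end{corollary}

\begin{proof}
Let $\theta_n=(n-\frac12)\pi$. The eigenvalues of the three plants are $\kappa-i\theta_n^2$, $\pm i\theta_n^2$ and $\pm i\theta_n$. Each generator has an orthonormal basis of eigenvectors built from $\sin\theta_nx$, in which the coefficients of $B_1$ have constant nonzero modulus. By Ingham's inequalities \cite[Section 8.1]{TW}, $B_1$ is admissible and the plant is exactly controllable, so Assumption \ref{ass}(i) holds. The counting function in \eqref{count} is of order $R^{1/2}$ in the first two cases and of order $R$ in the third. Since $g$ tends to zero along the eigenvalues, Theorem \ref{th:count} and Remark \ref{rem:adm} give the assertions.
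\end{proof}

\begin{remark}
The transfer function alone does not decide whether a compensator exists. Connect \eqref{heat} in series with a delay line of length $\ell$ and state space $L^2(0,\ell)$. If the delay comes after the heat equation, its component of $v(\lambda)$ is $e^{\lambda(\ell-x)}$. This is a Bessel sequence by Lemma \ref{lem:sample}(ii), and the heat component is only multiplied by $e^{\lambda\ell}$. So the criterion is still \eqref{count} with $\beta=1/2$. If the delay comes first, its component has norm of order $|\lambda|^{1/2}$, and $\Lambda_\gamma$ must be finite. The two arrangements have the same transfer function.
\end{remark}

\begin{remark}
The actuator in \cite{DLM} is not collocated: $z_t=z_{xx}$, $z_x(0,t)=0$, $z_x(1,t)=u(t)$ and $y(t)=z(0,t)$. Regarding $u+z(1,\cdot)$ as the input leaves the relation \eqref{rel} unchanged and makes the actuator exponentially stable. Here $v(\lambda)=\cosh(\sqrt\lambda\,x)$, whose norm tends to infinity as $|\lambda|\to\infty$ in a vertical strip. By Theorem \ref{th:main}, only plants with some $\Lambda_\gamma$ finite can be compensated. For the string, this confirms the conjecture of \cite[Section 1.3]{DLM} for all closed loops in the sense of Definition \ref{def:cl}.
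\end{remark}

\section{Conclusions}\label{s8}

For a stabilizable single-input plant behind a stable actuator with admissible interconnection, the existence of an exponentially stabilizing linear compensator is equivalent to one Bessel inequality in the state space of the actuator. Both generators may be unbounded. Whenever any such compensator exists, static or dynamic, one can be built from a Sylvester equation on a spectral part of the plant. For collocated diffusive actuators, the inequality limits how many unstable or nearly unstable modes the plant may have below each frequency.

The proofs use that the control and the interconnection are scalar, and we do not know the corresponding criterion for matrix-valued actuators. We have also not studied the robustness of \eqref{law}, which deserves attention because this feedback is necessarily inadmissible in examples such as \eqref{schr} and \eqref{beam}.

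\section{Appendix}

\begin{lemma}\label{lem:normal}
Let $\mathcal F$ be a family of holomorphic functions on an open half-plane $D$, uniformly bounded on compact sets. Suppose that each $f\in\mathcal F$ takes the value $1$ somewhere in a fixed compact subset of $D$. Let $D_0\subset D$ be compact. Then the number of zeros of $f$ in $D_0$, counted with multiplicity, is bounded uniformly over $\mathcal F$. Moreover, for each $\varepsilon>0$ there is $c>0$ such that $|f(s)|\ge c$ whenever $f\in\mathcal F$ and $s\in D_0$ is at distance at least $\varepsilon$ from all zeros of $f$.
\end{lemma}

\begin{proof}
By Montel's theorem, every sequence in $\mathcal F$ has a subsequence converging locally uniformly to a holomorphic function $f$. The limit takes the value $1$ and so is not identically zero. It has finitely many zeros in a compact neighborhood of $D_0$, and Hurwitz's theorem bounds the number of zeros in $D_0$ along the subsequence. This proves the first assertion.

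If the second failed, there would be $f_n\to f$ and $s_n\to s\in D_0$ with $f_n(s_n)\to0$, where $f_n$ has no zero at distance less than $\varepsilon$ from $s_n$. Then $f(s)=0$, and Hurwitz's theorem would give zeros of $f_n$ converging to $s$, a contradiction.
\end{proof}

\end{document}
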